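\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,amsfonts,mathtools}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Mmet}{\mathcal{M}}
\newcommand{\dM}{d_{\Mmet}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Qt}{\widetilde Q}
\newcommand{\jb}[1]{\langle #1\rangle}
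\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Sharp Sample Thresholds for Contraction of Nonlinear MPPI}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Model Predictive Path Integral (MPPI) control replaces the optimizer of
nonlinear MPC by a weighted average of $M$ random rollouts at temperature
$\lambda$. Existing finite-sample certificates keep the state near an
equilibrium, but they do not say whether the sampled closed loop contracts
when the MPC closed loop does. This paper determines how the number of
samples needed for contraction depends on the temperature. We assume smooth
data, a unique MPC optimizer with quadratic growth, a contracting MPC closed
loop, and a bounded warm start. The prediction horizon is fixed.

The answer has two parts. First, at low temperature, and under a noise
condition that is void for constant metrics, order $\log(1/\lambda)$ samples
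give contraction in Wasserstein distance at nearly the MPC rate, with no
residual floor. The estimate lasts until the state leaves the region under
consideration, and for all time if the assumptions are global. In the worst
case the logarithm is necessary for constants uniform in $\lambda$. Second,
mean-square contraction along sample paths, on a bounded region, has a sharp
threshold as temperature and process noise tend to zero. Under a mild
nondegeneracy condition, a contraction metric exists above
$M_c=\nu_c\sqrt{\det(H\Sigma/2\lambda)}$ and none exists below it, up to a
factor $1+o(1)$. Here $H$ is the cost Hessian at the equilibrium, $\Sigma$ is
the sampling covariance, and $\nu_c$ is the unique root of an explicit
small-gain equation. Between the two scales, MPPI on an unstable plant
contracts in law while its mean pathwise sensitivity grows exponentially.
\end{abstract}

\section{Introduction}
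\label{sec:intro}

Model Predictive Path Integral (MPPI)
control~\cite{williams2017,williams2018} draws $M$ control sequences around a
warm start, weights them by $\exp(-\text{cost}/\lambda)$, and applies the
first input of their weighted average. It needs only a simulator and is
widely used in robotics. Its closed-loop theory is recent~\cite{honda2026}.

Yoon and Kim~\cite{yoon2026nl} proposed to treat stability as a matter of
inheritance. They assume that the exact MPC closed loop is contracting, and
they bound the mean distance of the MPPI state from the equilibrium by a
decaying term and three floors. Their theorem covers a finite time interval,
uses a sufficient small-gain condition, and asks for a sample count
exponential in $1/\lambda$.

That result does not show that contraction itself is inherited. Contraction
compares any two trajectories. It is what makes a system forget its initial
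condition, settle into a unique steady state, and have decaying
sensitivities. None of these follows from a bound with floors.

\subsection*{Problem Formulation}

We study the following question.
\begin{quote}
\emph{Suppose that nonlinear MPC yields a contracting closed loop. How many
samples does warm-started MPPI need for its own closed loop to be
contracting?}
\end{quote}
For a randomized controller the question has two meanings. Contraction
\emph{in law} asks that the distributions of two trajectories approach each
other. Contraction \emph{along paths} asks that neighboring trajectories
driven by the same random numbers approach each other. The second notion is
the stochastic form of the usual Jacobian inequality, and it governs
derivatives taken through a simulated closed loop. If $d$ is the dimension of
the control sequence, the two notions have sample scales $\log(1/\lambda)$
and $\lambda^{-d/2}$, in the precise senses stated below.

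\subsection*{Relationship to~\cite{yoon2026nl}: Two Difficulties}

\begin{enumerate}
\item \emph{The controller must be differentiated.}
Its derivative contains the factor $1/\lambda$. At low temperature the
sampled feedback is nearly piecewise constant, so a small control error says
nothing about the error in the gain.

\item \emph{The infinite-sample update is not a usable reference.}
At or below the scale $\lambda^{-d/2}$, the weight rests on $O(1)$ rollouts
and no law of large numbers applies. We use a leave-one-out identity for
contraction in law, and a Poisson limit for contraction along paths.
\end{enumerate}

\subsection*{Contributions}

All results use Assumptions~\ref{asm:dyn}--\ref{asm:contr}: smooth dynamics,
a smooth bounded warm start, a unique optimizer with quadratic growth, and a
contracting MPC closed loop. Constants depend on the horizon.

\begin{enumerate}
\item \textbf{Contraction in law (Theorem~\ref{thm:law} and
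Corollary~\ref{cor:long}).}
Let $\beta_w<1$ be the contraction rate of MPC under the process noise. Until
it leaves the region under consideration, MPPI contracts in Wasserstein
distance at rate
\[
\beta_w+C\bigl(\sqrt\lambda+M^{-1/d}+\lambda^{-1}e^{-cM}\bigr)
\]
whenever this number is below one. If the assumptions are global, the closed
loop converges exponentially to a unique stationary law with finite mean.

\item \textbf{Optimality of the logarithm (Proposition~\ref{prop:log}).}
In one example, a contraction estimate with constants uniform in $\lambda$
forces $M\geq\frac12\log(1/\lambda)-C$. Under the gradient growth
condition~\eqref{eq:PL}, the term $\lambda^{-1}e^{-cM}$ is absent and one
sample count serves all low temperatures.

\item \textbf{Exact small-gain threshold (Theorem~\ref{thm:main}).}
Consider a bounded region and the limit of low temperature and low noise.
Under a nondegeneracy condition that the usual shift warm start satisfies,
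MPPI is mean-square contracting along paths if
\[
s_d(\nu)\,g<1,
\]
and is not so in any metric if $s_d(\nu)g>1$. Here $\nu$ is the effective
sample size, and $g$ is a loop gain computed from the linearized MPC loop.
The function $s_d$ depends only on $d$. Proposition~\ref{prop:s} gives it
explicitly and shows that it is strictly decreasing, so there is a single
critical sample count.

\item \textbf{Separation of the two notions (Theorem~\ref{thm:sep}).}
Let the equilibrium be open-loop unstable, the noise small, and
$\log(1/\lambda)\ll M\ll\lambda^{-d/2}$. Then laws approach each other at
nearly the MPC rate, while the mean pathwise sensitivity grows at nearly the
open-loop rate or faster.
\end{enumerate}

\subsection*{Paper Organization}

Earlier work is discussed in Section~\ref{sec:related}, and the setting is
fixed in Section~\ref{sec:setup}. Section~\ref{sec:results} contains the
results and their proofs. Sections~\ref{sec:discussion}
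and~\ref{sec:example} describe their scope and give an example, and
Section~\ref{sec:conclusion} draws design rules.

\section{Related Work}
\label{sec:related}

\subsection{Theoretical Analysis of MPPI}

\emph{Closed-loop guarantees.}
Yoon and Kim prove finite-horizon practical stability for
linear~\cite{yoon2026lti} and nonlinear~\cite{yoon2026nl} systems. Our
setting, including the contracting MPC reference, comes
from~\cite{yoon2026nl}. Lei, Ne\v{s}i\'c and Pu~\cite{lei2026} prove
semi-global practical recurrence and allow nonsmooth costs. Ito, Honda and
Wasa~\cite{ito2026} and Yan~\cite{yan2026} treat the warm start as part of
the state, as we do. Yan also bounds finite-sample exit probabilities for
linear-quadratic problems. These finite-sample results concern the location
of one trajectory.

\emph{MPPI as an optimizer.}
Yi et al.~\cite{yi2024} show that the infinite-sample update contracts on
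quadratic costs. Fiedler and Borghi~\cite{fiedler2026} prove semi-global
contraction of that update on a fixed nonconvex objective. They also show
that order $\lambda^{-d/2}$ samples suffice for accuracy over finitely many
iterations near a strongly convex minimum. The exponent $d/2$ is therefore
known as a sufficient scale for accuracy. Here it is shown to be necessary
and sufficient for mean-square contraction of the closed loop, and the
constant is identified.

\subsection{Stochastic Contraction}

Contraction analysis~\cite{lohmiller1998} has been extended to noisy systems
in mean square~\cite{pham2009,kawano2024} and in Wasserstein
distance~\cite{ollivier2009,bouvrie2019}. Definition~\ref{def:ms} is a
condition of the type studied in~\cite{kawano2024}. Thresholds for linear
systems with random gains go back to~\cite{athans1977}, and the
positive-operator test in Lemma~\ref{lem:pos} is
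classical~\cite{schneider1965}. Our task is to find the random gain that MPPI
generates. Quantized feedback is known to combine boundedness with
chaos~\cite{delchamps1990}, and Theorem~\ref{thm:sep} exhibits a related
mechanism.

\subsection{Derivative Estimation and Random Gibbs Measures}

Lemma~\ref{lem:lip} combines the likelihood-ratio
derivative~\cite{glynn1990} with Gaussian integration by parts. Pathwise
derivatives can behave much worse than derivatives of
expectations~\cite{parmas2018,suh2022}, which is relevant when MPPI is
differentiated for learning~\cite{okada2017}. Poisson descriptions of
low-temperature Gibbs weights are standard for random energy
models~\cite{ruelle1987}. The identity $\E K_\nu=I$ in
Proposition~\ref{prop:s} follows from a symmetry argument of the kind used
in~\cite{schulz1988}.

\section{Problem Formulation and Assumptions}
\label{sec:setup}

\subsection{Preliminaries}

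We write $\jb{v}=1+\|v\|$, $\rho$ for the spectral radius, and $W_1$ for the
Wasserstein distance of order one. Let $\Mmet$ be a Lipschitz metric on
$\R^n$ with $\mu I\preceq\Mmet(x)\preceq\bar\mu I$ and $\mu>0$. Denote its
norm at $x$ by $\|\cdot\|_x$ and its geodesic distance by $\dM$. There is
$L_\Mmet\geq0$, equal to zero for a constant metric, such that
\begin{equation}
\label{eq:metric}
\|v\|_{x'}\leq(1+L_\Mmet\|x-x'\|)\,\|v\|_x .
\end{equation}
Fix $R\in(0,\infty]$ and put
\[
\Omega=\{x:\dM(x,0)\leq R\},\quad \cX=\{x:\dM(x,0)<3R\}.
\]
Curves of nearly minimal length between points of $\Omega$ lie in $\cX$. For
$R=\infty$, both sets are $\R^n$.

\subsection{System and Cost}

The plant is
\[
x_{k+1}=f(x_k,u_k)+w_k,\qquad x_k\in\R^n,\ u_k\in\R^m,
\]
with independent disturbances $w_k\sim\mathcal N(0,\Sigma_w)$. The covariance
$\Sigma_w$ may be singular or zero. Let $N$ be the prediction horizon and
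$d=mN$. The cost of $U=(u_0,\dots,u_{N-1})\in\R^d$ is
\[
J(x,U)=\sum_{i=0}^{N-1}\ell(\hat x_i,u_i)+V_f(\hat x_N),
\]
where $\hat x_0=x$, $\hat x_{i+1}=f(\hat x_i,u_i)$, and $\ell,V_f$ are
continuous. We write $[U]_0=u_0$.

\subsection{MPPI Control Law}

Fix a sampling covariance $\Sigma\succ0$ on $\R^d$. The closed-loop state is
$z=(x,\bar U)$, where $\bar U$ is the warm start. At each step MPPI draws
fresh independent perturbations
$\mathcal E_1,\dots,\mathcal E_M\sim\mathcal N(0,\Sigma)$ and computes
\[
p_j=\frac{e^{-J(x,\bar U+\mathcal E_j)/\lambda}}
{\sum_i e^{-J(x,\bar U+\mathcal E_i)/\lambda}},\qquad
\widehat U=\bar U+\sum_jp_j\mathcal E_j .
\]
It applies $[\widehat U]_0$ and takes $S(\widehat U)$ as the next warm start.
Thus
\begin{equation}
\label{eq:loop}
\begin{aligned}
z^+&=\Psi(x,\widehat U)+(w,0),\\
\Psi(x,U)&:=\bigl(f(x,[U]_0),\,S(U)\bigr).
\end{aligned}
\end{equation}
The standard example of $S$ is the shift with zero padding, followed by a
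smooth saturation that is the identity near zero. The cold start $S=0$ is
also allowed.

\subsection{Assumptions}

The next three assumptions are in force throughout.

\begin{assumption}[Dynamics and Warm Start]
\label{asm:dyn}
The map $f$ has a bounded Lipschitz Jacobian, and $f(0,0)=0$. The map $S$ is
$C^1$ with bounded Jacobian, $S(0)=0$, and $S$ takes values in a compact
convex set $\cU$.
\end{assumption}

\begin{assumption}[Regular Optimizer]
\label{asm:opt}
The cost $J$ is $C^3$ on $\cX\times\R^d$. There are $c_0,C_0>0$ and a bounded
map $U^*:\cX\to\R^d$ with $U^*(0)=0$ such that, on $\cX\times\R^d$,
\[
J(x,U)-J(x,U^*(x))\geq c_0\|U-U^*(x)\|^2 ,
\]
and the first and second derivatives of $\nabla_UJ$ in $(x,U)$ are bounded by
$C_0\jb{U}^{C_0}$.
\end{assumption}

It follows that $H(x):=\nabla_U^2J(x,U^*(x))\succeq2c_0I$. Quadratic growth
makes $U^*$ continuous, and the implicit function theorem then makes it $C^2$
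with bounded Jacobian $DU^*$.

\begin{assumption}[Contracting MPC]
\label{asm:contr}
For some $\beta\in(0,1)$, the map $F(x)=f(x,[U^*(x)]_0)$ satisfies
$\|DF(x)v\|_{F(x)}\leq\beta\|v\|_x$ for all $x\in\cX$ and $v\in\R^n$.
\end{assumption}

\begin{remark}[Comparison of Assumptions]
For $R<\infty$, quadratic growth follows from the unique nondegenerate
minimizer assumed in~\cite{yoon2026nl}, taken on the closure of $\cX$,
together with a quadratic input penalty. The derivative bounds then hold if
$f,\ell,V_f$ are $C^3$ with polynomially bounded derivatives. The cost may
have other local minima. We need more smoothness than~\cite{yoon2026nl}, but
no terminal Lyapunov condition and no bound on the applied input.
\end{remark}

One refinement uses the optional condition
\begin{equation}
\label{eq:PL}
\|\nabla_UJ(x,U)\|\geq c\,\|U-U^*(x)\|\quad\text{on }\cX\times\R^d
\end{equation}
for some $c>0$.

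Let $\cZ=\Omega\times\cU$ and $\tau=\inf\{k:x_k\notin\Omega\}$. Let
$G=\partial z^+/\partial z$ be the Jacobian of~\eqref{eq:loop} with the
perturbations and the disturbance held fixed. The pathwise sensitivity is
$\Phi_k=\partial z_k/\partial z_0=G_{k-1}\cdots G_0$.

\begin{definition}[Mean-Square Contraction]
\label{def:ms}
Let $\Gamma$ be the infimum of those $\gamma>0$ for which some bounded,
uniformly positive definite Borel matrix field $Y$ on $\R^n\times\cU$
satisfies
\begin{equation}
\label{eq:ms}
\E\bigl[G^\top Y(z^+)G\bigr]\preceq\gamma Y(z)
\qquad\text{for all }z\in\cZ .
\end{equation}
MPPI is \emph{mean-square contracting} on $\cZ$ if $\Gamma<1$.
\end{definition}

The field $Y$ and its bounds may depend on $M$, $\lambda$ and $\Sigma_w$.
Iterating~\eqref{eq:ms} gives, for $z_0\in\cZ$,
\begin{equation}
\label{eq:sens}
\E\bigl[\|\Phi_k\|^2\one_{\{\tau\geq k\}}\bigr]\leq C_Y\gamma^k .
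\end{equation}

Below, $c$ and $C$ are positive constants that may change from line to line.
They depend on $\Sigma$ and on the data in the assumptions, but not on $M$,
$\lambda$, $\Sigma_w$, $z$ or $k$.

\section{Main Results}
\label{sec:results}

We first study the plan error $e=\widehat U-U^*(x)$.
Lemma~\ref{lem:mom} bounds its size, and Lemma~\ref{lem:lip} shows that its
law varies slowly with the state. Together they give contraction in law.

We then turn to the Jacobian. Lemmas~\ref{lem:jac} and~\ref{lem:poisson}
reduce it to the MPC Jacobian perturbed by a universal random matrix.
Proposition~\ref{prop:s} computes the variance of that matrix, and
Theorem~\ref{thm:main} converts the variance into the threshold.

\subsection{The Plan Error at Low Temperature}

For $x\in\cX$ and $\bar U\in\cU$, define
\[
a=\bar U-U^*(x),\qquad V_j=a+\mathcal E_j,
\]
\[
Q(x,V)=J(x,U^*(x)+V)-J(x,U^*(x)).
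\]
Then $a$ is bounded, $V_j\sim\mathcal N(a,\Sigma)$,
$p_j\propto e^{-Q(x,V_j)/\lambda}$, and $e=\sum_jp_jV_j$. Write $\nabla$ for
the gradient in $V$. Both $Q$ and $\nabla Q$ vanish at $V=0$ for every $x$,
and hence so do their $x$-derivatives. Taylor's theorem gives
\begin{equation}
\label{eq:taylor}
\begin{aligned}
c_0\|V\|^2\leq Q&\leq C\|V\|^2\jb{V}^C,\\
\|\nabla Q-H(x)V\|+\|\nabla_xQ\|&\leq C\|V\|^2\jb{V}^C,\\
\|\nabla\nabla_xQ\|+\|V\|\,\|\nabla^2Q\|&\leq C\|V\|\jb{V}^C .
\end{aligned}
\end{equation}
Let $p_j^{(i)}$ be the normalized weights after sample $i$ is deleted, where
$i=0$ means that none is deleted. Set
\[
h=\sqrt\lambda+M^{-1/d}.
\]

\begin{lemma}[Weighted Tails and Moments]
\label{lem:mom}
There is $M_0\geq2$ such that, for $M\geq M_0$ and $\lambda\leq1$, the
function
\[
\Upsilon(t)=\E\max_{0\leq i\leq M}\sum_{j\neq i}p_j^{(i)}
\one_{\{\|V_j\|>t\}}
\]
satisfies
\begin{equation}
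\label{eq:tail}
\Upsilon(t)\leq C\bigl(e^{-cMt^d}+e^{-ct^2/\lambda}\bigr),
\qquad 0<t\leq1 .
\end{equation}
Moreover, for every $r>0$,
\begin{equation}
\label{eq:mom}
\E\max_{0\leq i\leq M}\sum_{j\neq i}p_j^{(i)}\|V_j\|^r\leq C_rh^r .
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:taylor}, there is a fixed $\varepsilon>0$ such that
$Q\leq c_0t^2/4$ on the ball of radius $\varepsilon\min(t,1)$ about zero. The
number $n_t$ of samples in this ball is binomial, with mean
$\bar n_t\geq cM\min(t,1)^d$.

For $t\leq C'h$, the bound~\eqref{eq:tail} is trivial after enlarging $C$.
Let $t\geq C'h$, with $C'\geq1$ and $M_0$ large enough that $\bar n_t\geq4$.
The event $n_t<\bar n_t/2$ has probability at most $e^{-\bar n_t/8}$. Outside
it, at least $\bar n_t/4$ samples remain in the ball after any deletion. The
maximum in $\Upsilon(t)$ is then at most
\[
\frac{4}{\bar n_t}\,e^{c_0t^2/(4\lambda)}
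\sum_je^{-c_0\|V_j\|^2/\lambda}\one_{\{\|V_j\|>t\}} .
\]
The density of $V_j$ is bounded, so the last sum has mean at most
$CM\lambda^{d/2}e^{-c_0t^2/(2\lambda)}$. Since $\min(t,1)\geq\sqrt\lambda$,
the whole expression has mean at most $Ce^{-ct^2/\lambda}$. This
proves~\eqref{eq:tail}.

For $t>1$, the exceptional event contributes only if some $\|V_j\|$ exceeds
$t$. By the Cauchy--Schwarz inequality, its contribution is at most
\[
\bigl(e^{-cM}\,CMe^{-ct^2}\bigr)^{1/2}\leq Ce^{-c(M+t^2)} .
\]
Here $M+t^2\geq1/h+t\geq2\sqrt{t/h}$. In all cases, therefore,
$\Upsilon(t)\leq C\exp(-c\sqrt{t/h})$. Integration against $rt^{r-1}dt$
gives~\eqref{eq:mom}.
\end{proof}

\begin{lemma}[Lipschitz Dependence of the Error Law]
\label{lem:lip}
Let $P_z$ be the law of $e$ at $z$. There is $c_1>0$ such that, with
\begin{equation}
\label{eq:kappa}
\kappa=h+\lambda^{-1}e^{-c_1M},
\end{equation}
all $M\geq M_0$, $\lambda\leq1$ and $z,z'\in\cZ$ satisfy
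\[
W_1(P_z,P_{z'})\leq C\kappa\bigl(\dM(x,x')+\|\bar U-\bar U'\|\bigr).
\]
Under~\eqref{eq:PL}, the same holds with $\kappa=h$.
\end{lemma}

\begin{proof}
Let $\varphi$ be $C^1$ with $\|\nabla\varphi\|\leq1$, and regard
$\E\varphi(e)$ as a function of $(x,a)$. We bound its derivatives. For fixed
$M$ and $\lambda$, every integrand below grows at most polynomially in the
samples. This justifies differentiation under the expectation and Gaussian
integration by parts.

\emph{Step 1: A leave-one-out bound.}
Let $\sigma$ be a function with $\E\sigma(V_1)=0$ and
$|\sigma(V)|\leq C\jb{V}^C$. Let $e^{(j)}$ be the weighted mean without
sample $j$. It is independent of $V_j$, and
$e-e^{(j)}=p_j(V_j-e^{(j)})$. Hence
\begin{align}
&\Bigl|\sum_j\E[\varphi(e)\sigma(V_j)]\Bigr|\notag\\
&\quad=\Bigl|\sum_j\E\bigl[(\varphi(e)-\varphi(e^{(j)}))\sigma(V_j)\bigr]
\Bigr|\notag\\
&\quad\leq\E\sum_jp_j\bigl(\|V_j\|+\|e^{(j)}\|\bigr)|\sigma(V_j)|\leq Ch .
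\label{eq:loo}
\end{align}
The last inequality follows from Cauchy--Schwarz and~\eqref{eq:mom}.

\emph{Step 2: The derivative in $a$.}
Only the density of the samples depends on $a$. The derivative along a unit
vector $\xi$ is therefore the sum in~\eqref{eq:loo}, with
$\sigma(V)=\xi^\top\Sigma^{-1}(V-a)$. Its modulus is at most $Ch$.

\emph{Step 3: The derivative in $x$.}
Keep $a$ fixed, and let a dot denote the derivative along a unit direction in
$x$. Then
\[
\dot e=-\lambda^{-1}\sum_jp_j(V_j-e)\,\dot Q(V_j).
\]
We remove the factor $\lambda^{-1}$ by expressing the change of cost as a
motion of the samples. By~\eqref{eq:taylor}, there is $r_0\in(0,1)$ with
$\|\nabla Q\|\geq c\|V\|$ for $\|V\|\leq2r_0$. Let $\chi$ be a smooth cutoff,
equal to one for $\|V\|\leq r_0$ and to zero for $\|V\|\geq2r_0$.
Under~\eqref{eq:PL}, take $\chi\equiv1$ instead. Define
\[
y(V)=\chi(V)\,\dot Q(V)\,\frac{\nabla Q(V)}{\|\nabla Q(V)\|^2},
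\qquad y(0)=0 .
\]
By~\eqref{eq:taylor}, $y$ is locally Lipschitz,
$\|y\|\leq C\|V\|\jb{V}^C$, and $\|Dy\|\leq C\jb{V}^C$ away from zero. Also
\[
\frac{\partial e}{\partial V_j}
=p_jI-\lambda^{-1}p_j(V_j-e)\nabla Q(V_j)^\top .
\]
Since $\nabla Q^\top y=\chi\dot Q$, we obtain
\begin{align*}
\dot e={}&\sum_j\frac{\partial e}{\partial V_j}\,y(V_j)-\sum_jp_jy(V_j)\\
&-\lambda^{-1}\sum_jp_j(V_j-e)\bigl((1-\chi)\dot Q\bigr)(V_j).
\end{align*}
Multiply by $\nabla\varphi(e)^\top$ and take expectations. Integration by
parts turns the first term into the sum in~\eqref{eq:loo}, with the centered
function
\[
\sigma(V)=y(V)^\top\Sigma^{-1}(V-a)-\operatorname{div}y(V).
\]
So the first term is at most $Ch$ in modulus. The second is at most $Ch$
by~\eqref{eq:mom}. The third vanishes under~\eqref{eq:PL}. In general,
Cauchy--Schwarz and Lemma~\ref{lem:mom} bound it by
\[
C\lambda^{-1}\Upsilon(r_0)^{1/2}
\leq C\lambda^{-1}\bigl(e^{-c_1M}+e^{-c/\lambda}\bigr)\leq C\kappa .
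\]

\emph{Step 4: Integration.}
Join $x$ to $x'$ by a curve of nearly minimal length, and $\bar U$ to
$\bar U'$ by a segment. Integrate the bounds of Steps 2 and 3, using that
$DU^*$ is bounded. The claim follows from Kantorovich--Rubinstein
duality~\cite{villani2009}, by which $W_1$ is the supremum of the differences
of $\E\varphi(e)$ over such $\varphi$.
\end{proof}

\subsection{Contraction in Law}

Additive noise moves the point at which a state-dependent metric is
evaluated, and translations can destroy contraction~\cite{duvall2023}. We
account for this through
\[
\beta_w=\beta\bigl(1+L_\Mmet\sqrt{\tr\Sigma_w}\bigr).
\]
For a constant metric, $\beta_w=\beta$ at every noise level.

\begin{theorem}[Inheritance of Contraction in Law]
\label{thm:law}
Let Assumptions~\ref{asm:dyn}--\ref{asm:contr} hold with $R\in(0,\infty]$,
and let $\kappa$ be as in Lemma~\ref{lem:lip}. There are constants $C_1,C_2$
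with the following property. Suppose that $\lambda\leq1$, $M\geq M_0$, and
\[
\tilde\beta:=\beta_w+C_1\kappa<1 .
\]
Put $d_\kappa(z,z')=\dM(x,x')+C_2\kappa\|\bar U-\bar U'\|$. Then the MPPI
closed loops started at any $z_0,z_0'\in\cZ$ can be coupled so that, for all
$k\geq0$,
\begin{equation}
\label{eq:law}
\E\bigl[d_\kappa(z_k,z_k')\one_{\{\tau\wedge\tau'\geq k\}}\bigr]
\leq\tilde\beta^{\,k}d_\kappa(z_0,z_0').
\end{equation}
Here $\tau,\tau'$ are their exit times, which are infinite if $R=\infty$.
\end{theorem}

\begin{proof}
We take $C_1\geq1$, so that $\kappa\leq1$. Given $z,z'\in\cZ$, couple $e$ and
$e'$ optimally for $W_1$, and use the same independent disturbance $w$.

For fixed $e$ and $w$, consider the map
\[
x\mapsto f(x,[U^*(x)+e]_0)+w .
\]
Its value is $F(x)+w+O(\|e\|)$ and its Jacobian is $DF(x)+O(\|e\|)$.
By~\eqref{eq:metric}, it stretches the length of a curve in $\cX$ by at most
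\[
(\beta+C\|e\|)(1+C\|e\|)(1+L_\Mmet\|w\|).
\]
The mean of this factor is at most $\beta_w+Ch$, by~\eqref{eq:mom} and
$\beta_w<1$. Replacing $e$ by $e'$ then moves the image of $x'$ by at most
$C\|e-e'\|$. The next warm start is $S(U^*(x)+e)$, and $S$ is Lipschitz.
Lemma~\ref{lem:lip} therefore gives, for some $C_3\geq1$,
\begin{align*}
\E\,\dM(x^+,x'^+)&\leq(\beta_w+C_3\kappa)\,\dM(x,x')\\
&\quad+C_3\kappa\|\bar U-\bar U'\|,\\
\E\|\bar U^+-\bar U'^+\|&\leq C_3\,\dM(x,x')+C_3\kappa\|\bar U-\bar U'\| .
\end{align*}
With $C_2=2C_3/\beta$ and $C_1=C_3+C_2C_3$, these inequalities combine to
\[
\E\,d_\kappa(z^+,z'^+)\leq\tilde\beta\,d_\kappa(z,z').
\]
Optimal couplings can be chosen measurably in
$(z,z')$~\cite[Cor.~5.22]{villani2009}. Use them while both states are in
$\cZ$, and independent steps otherwise. Iteration gives~\eqref{eq:law}.
\end{proof}

In particular, $M\geq(2/c_1)\log(1/\lambda)$ implies
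$\tilde\beta\to\beta_w$ as $\lambda\to0$.

\begin{corollary}[Long-Time Behavior]
\label{cor:long}
Assume the hypotheses of Theorem~\ref{thm:law}, and let $z_0\in\cZ$.

(i) If $R<\infty$, then for every $T\geq1$,
\[
\Pr(\tau\leq T)\leq CT\bigl(e^{-cM}+e^{-c/\lambda}+e^{-c/\tr\Sigma_w}\bigr).
\]

(ii) If $R=\infty$, the closed loop has exactly one stationary law with
finite mean, and the law of $z_k$ converges to it in $W_1$ at rate
$\tilde\beta$. If $x_k^{\rm MPC}$ is the exact MPC trajectory with the same
initial state and disturbances, then
\[
\sup_{k\geq0}\E\|x_k-x_k^{\rm MPC}\|\leq\frac{Ch}{1-\beta_w}.
\]
\end{corollary}

\begin{proof}
(i) On $\Omega$ we have $\dM(x^+,0)\leq\beta R+C(\|e\|+\|w\|)$. An exit thus
requires $\|e\|>2t$ or $\|w\|>t$ for a fixed $t\in(0,1)$. The first event
implies $\sum_jp_j\|V_j\|\one_{\{\|V_j\|>t\}}>t$, which has probability at
most $C\Upsilon(t)^{1/2}$. Now use~\eqref{eq:tail}, the Gaussian tail bound,
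and a union bound over time.

(ii) The transition operator is a strict contraction of the complete space of
laws with finite mean, in the Wasserstein distance built on $d_\kappa$.
Banach's theorem gives the first claim. For the second, $x\mapsto F(x)+w$
stretches $\dM$ by at most $\beta(1+L_\Mmet\|w\|)$. So
$\Delta_k=\E\,\dM(x_k,x_k^{\rm MPC})$ satisfies
$\Delta_{k+1}\leq\beta_w\Delta_k+Ch$.
\end{proof}

\begin{proposition}[The Logarithm Is Necessary]
\label{prop:log}
There is a scalar problem satisfying
Assumptions~\ref{asm:dyn}--\ref{asm:contr} with $R=\infty$ such that, for all
$M\geq2$ and $\lambda>0$,
\[
\Bigl|\frac{\partial\,\E x_1}{\partial x_0}\Bigr|_{x_0=0}
\geq\frac{8}{9}\,\lambda^{-1}e^{-2M}.
\]
Hence a coupling bound $\E|x_1-x_1'|\leq C|x_0-x_0'|$, with $C$ independent
of $\lambda$, forces $M\geq\frac12\log(1/\lambda)-O(1)$.
\end{proposition}

\begin{proof}
Take $N=1$, $\Sigma=1$, $f(x,u)=u$, $S=0$ and $\cU=\{0\}$. Let $J_1$ be
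smooth, odd and nondecreasing, zero near the origin, and equal to one on
$[1,\infty)$. Let $J_0\geq2u^2+|J_1|$ be smooth, equal to $2u^2$ near the
origin, to $10$ for $1\leq|u|\leq2$, and to $2u^2+1$ for large $|u|$. Put
\[
J(x,u)=x^2/2+J_0(u)+J_1(u)\sin x .
\]
This cost arises from $V_f(x)=x^2$ and $\ell=J-u^2\geq x^2/2+u^2$. We have
$U^*=0$ and $F=0$, so the assumptions hold with $\Mmet=1$. At $x_0=0$,
\[
\frac{\partial\,\E x_1}{\partial x_0}
=-\frac1\lambda\,\E\sum_{i<j}p_ip_j(V_i-V_j)\bigl(J_1(V_i)-J_1(V_j)\bigr).
\]
Every summand is nonnegative. A standard normal variable lies in $[1,2]$ with
probability greater than $e^{-2}$. So, with probability at least $e^{-2M}$,
the first $\lfloor M/2\rfloor$ samples lie in $[1,2]$ and the others lie in
$[-2,-1]$. The weights are then equal, and the sum is at least
$4\lfloor M/2\rfloor\lceil M/2\rceil/M^2\geq8/9$.
\end{proof}

\subsection{The MPPI Jacobian and Its Poisson Limit}

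From here to the end of the section, $R<\infty$, so $\cZ$ is compact. Let
$\widehat F(z)=\Psi(x,U^*(x))$ be the exact MPC step on the augmented state.
Define
\begin{equation}
\label{eq:ABC}
\begin{aligned}
\cA_z&=D\widehat F(z),\\
\cB_z&=\partial_U\Psi(x,U^*(x))\,H(x)^{-1/2},\\
\cC_z&=H(x)^{1/2}\,[\,DU^*(x),\ -I\,].
\end{aligned}
\end{equation}
For vectors $\alpha_j,\alpha_j'$ attached to the samples, their weighted
covariance is
\begin{equation}
\label{eq:cov}
\Cov_p(\alpha,\alpha')
=\sum_{i<j}p_ip_j(\alpha_i-\alpha_j)(\alpha_i'-\alpha_j')^\top .
\end{equation}
Set
\begin{align*}
K&=\lambda^{-1}H(x)^{1/2}\Cov_p(V,\nabla Q)\,H(x)^{-1/2},\\
\Xi&=\lambda^{-1}\Cov_p(V,\nabla_xQ).
\end{align*}

\begin{lemma}[Jacobian Decomposition]
\label{lem:jac}
There is a bounded function $\omega$ with $\omega(t)\to0$ as $t\to0$ such
that, on $\cZ$,
\[
\|G-\cA_z-\cB_z(K-I)\cC_z\|\leq C\|\Xi\|+\omega(\|e\|)(1+\|K\|).
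\]
\end{lemma}

\begin{proof}
Vary $z$ in the direction $(\xi_x,\xi_U)$ with the $\mathcal E_j$ fixed, and
put $\eta=DU^*\xi_x-\xi_U$. Each $V_j$ has derivative $-\eta$. So $Q(x,V_j)$
has derivative $\nabla_xQ^\top\xi_x-\nabla Q^\top\eta$, and $\widehat U$ has
derivative
\begin{align*}
&\xi_U+\lambda^{-1}\Cov_p(V,\nabla Q)\eta-\Xi\xi_x\\
&\quad=DU^*\xi_x+H^{-1/2}(K-I)H^{1/2}\eta-\Xi\xi_x .
\end{align*}
Apply the chain rule to~\eqref{eq:loop}, and replace $D\Psi(x,\widehat U)$ by
$D\Psi(x,U^*(x))$. The resulting error has the stated form, because $D\Psi$
is bounded and is uniformly continuous on compact sets.
\end{proof}

Thus $K$ is a random gain. Exact MPC corresponds to $K=I$ and an open loop to
$K=0$. To study $K$ at a length scale $\zeta\in(0,1]$, put
\[
v_j=\zeta^{-1}H(x)^{1/2}V_j,\quad \Qt(v)=\zeta^{-2}Q(x,V),\quad
\theta=\zeta^2/\lambda .
\]
Then
\begin{equation}
\label{eq:scale}
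\begin{gathered}
p_j\propto e^{-\theta\Qt(v_j)},\qquad K=\theta\Cov_p(v,\nabla\Qt),\\
\Xi=\theta\zeta\,H(x)^{-1/2}\Cov_p(v,\zeta^{-2}\nabla_xQ).
\end{gathered}
\end{equation}
By~\eqref{eq:taylor}, the following facts hold uniformly in $z\in\cZ$, for a
fixed exponent $r_1\geq1$.
\begin{itemize}
\item We have $\Qt\geq c\|v\|^2$ and
$\|\nabla\Qt\|+\zeta^{-2}\|\nabla_xQ\|\leq C\jb{v}^{r_1-1}$.
\item As $\zeta\to0$, $\Qt\to\|v\|^2/2$ in $C^1$ on bounded sets.
\item The density of $v_j$ is at most $C\zeta^d$ everywhere, and at least
$c\zeta^d$ for $\|v\|\leq1/\zeta$.
\end{itemize}

With $H=H(0)$, define
\begin{equation}
\label{eq:nu}
\nu_{M,\lambda}=\frac{M}{\sqrt{\det(H\Sigma/2\lambda)}} .
\end{equation}
By Laplace's method, this is the low-temperature form of the effective sample
size $M(\E e^{-Q/\lambda})^2/\E e^{-2Q/\lambda}$ at $z=0$.

For $0<\nu<\infty$, take a Poisson process of intensity $\nu(4\pi)^{-d/2}$ in
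$\R^d$, and give its points normalized weights proportional to
$e^{-\|v\|^2/2}$. Let $K_\nu$ be the weighted covariance matrix of the
points. Put $K_\infty=I$.

\begin{lemma}[Poisson Limit]
\label{lem:poisson}
Consider a sequence along which $\lambda\to0$,
$\nu_{M,\lambda}\to\nu\in(0,\infty]$, and the state converges in $\cZ$ to
$z$. Then $e$ and $\Xi$ tend to zero in every $L^r$, $r<\infty$. The matrix
$K$ is bounded in every such $L^r$ and converges in law to $K_{\nu(z)}$,
where
\[
\nu(z)=\nu\,e^{-a^\top\Sigma^{-1}a/2}\sqrt{\det H(0)/\det H(x)} .
\]
\end{lemma}

\begin{proof}
Here $h\leq C\sqrt\lambda$, with a constant depending on $\nu$.
By~\eqref{eq:taylor}, \eqref{eq:mom} and Jensen's inequality, the $L^r$ norms
of $e$, $K$ and $\Xi$ are $O(h)$, $O(h^2/\lambda)$ and $O(h^3/\lambda)$.

Take $\zeta=\sqrt\lambda$, so that $\theta=1$. Let $\iota_\lambda(v)$ be $M$
times the density of $v_j$, and set
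\[
b_\lambda(v)=e^{-\Qt(v)}\bigl(1,\ v,\ \nabla\Qt,\ v\nabla\Qt^\top\bigr).
\]
These functions are dominated by $Ce^{-c\|v\|^2}$ and converge pointwise to
$b(v)=e^{-\|v\|^2/2}(1,v,v,vv^\top)$. The matrix $K$ is a function of
$\sum_jb_\lambda(v_j)$, continuous where the first component is positive.

If $\nu<\infty$, then $\iota_\lambda$ is bounded and tends pointwise to
$\iota=\nu(z)(4\pi)^{-d/2}$. The characteristic function of the sum is
\[
\Bigl(1+\frac1M\int(e^{\mathrm it\cdot b_\lambda}-1)\,\iota_\lambda\,dv
\Bigr)^M .
\]
It converges to $\exp(\iota\int(e^{\mathrm it\cdot b}-1)\,dv)$, which is the
characteristic function of the Poisson sum. The first component of that sum
is almost surely positive, so $K$ converges in law as claimed.

If $\nu=\infty$, divide the sum by $\iota_\lambda(0)\to\infty$. Its mean
tends to $\int b\,dv$ and its variance tends to zero. Hence $K\to I$ in
probability.
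\end{proof}

The same argument with the extra component $\|v\|^re^{-\Qt}$, together
with~\eqref{eq:mom} and Fatou's lemma, bounds the Poisson weighted moments:
\begin{equation}
\label{eq:pmom}
\E\,\frac{\sum_v\|v\|^re^{-\|v\|^2/2}}{\sum_ve^{-\|v\|^2/2}}
\leq C_r(1+\nu^{-1/d})^r .
\end{equation}

\subsection{The Variance of the Random Gain}

Define an increasing bijection $\psi:\R\to(0,\infty)$ and a function $\Theta$
by
\begin{align*}
\psi(t)&=(4\pi)^{-d/2}\int_{\R^d}
\bigl(1-\exp(-e^{t-\|v\|^2/2})\bigr)\,dv,\\
\Theta(\psi(t))&=\psi(t)/\psi'(t)-1 .
\end{align*}
Set $s_d(\infty)=0$ and, for $0<\nu<\infty$,
\begin{equation}
\label{eq:s}
s_d(\nu)=\frac16\int_0^\infty(1+u)\,e^{-u}\,\Theta(u/\nu)\,du .
\end{equation}

\begin{proposition}[Exact Second Moments]
\label{prop:s}
For every $\nu\in(0,\infty]$ we have $\E K_\nu=I$. For every symmetric matrix
$Y$,
\begin{equation}
\label{eq:var}
\E\bigl[(K_\nu-I)Y(K_\nu-I)\bigr]=s_d(\nu)\bigl(2Y+(\tr Y)I\bigr).
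\end{equation}
The function $s_d$ is continuous and strictly decreasing. It is of order
$\nu^{-2/d}$ as $\nu\to0$, and $s_d(\nu)\sim1/(4\nu)$ as $\nu\to\infty$.
\end{proposition}

\begin{proof}
Let $\nu<\infty$. Sums run over the Poisson points.

\emph{Step 1: Reduction to one scalar.}
The random field
\[
\Lambda(y)=\log\sum_ve^{-\|v-y\|^2/2}
\]
is smooth, stationary and isotropic. Its Hessian at zero is $K_\nu-I$. Its
derivatives of every other positive order at zero are the cumulants of the
weighted points. By~\eqref{eq:pmom}, they have finite moments of all orders.

By stationarity, a spatial derivative of any polynomial in these derivatives
has mean zero. This gives $\E K_\nu=I$ and, with subscripts for partial
derivatives,
\[
\E[\Lambda_{ij}\Lambda_{kl}]=-\E[\Lambda_i\Lambda_{jkl}] .
\]
The tensor on the left is therefore symmetric in all four indices. By
isotropy it equals
$s(\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})$,
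where $3s=\E\Lambda_{11}^2$. This is~\eqref{eq:var} with $s$ in place of
$s_d(\nu)$.

\emph{Step 2: A differential identity.}
Let $X_1$ and $X_2$ be the weighted mean and variance of the squared first
coordinate of the points. In terms of cumulants,
\begin{align*}
X_1&=1+\Lambda_{11}+\Lambda_1^2,\\
X_2&=\Lambda_{1111}+4\Lambda_{111}\Lambda_1+2(1+\Lambda_{11})^2\\
&\quad+4(1+\Lambda_{11})\Lambda_1^2 .
\end{align*}
The terms $\Lambda_{11}$, $\Lambda_{1111}$ and $\Lambda_{11}\Lambda_1^2$ have
mean zero, and $\E[\Lambda_{111}\Lambda_1]=-3s$. It follows that
\[
6s=4\,\E X_1-\E X_2-2 .
\]
Write $\phi(\nu)=\E\Lambda(0)$. In $\Lambda(0)$, multiply the squared first
coordinate by $b>0$. By scaling of the Poisson process, the mean becomes
$\phi(\nu b^{-1/2})$. Differentiate twice at $b=1$. This may be done under
the expectation, since~\eqref{eq:pmom} bounds the derivatives in $L^2$,
locally uniformly in $b$. We get $\E X_1=\nu\phi'$ and
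$\E X_2=3\nu\phi'+\nu^2\phi''$. Therefore
\begin{equation}
\label{eq:sphi}
6s=\nu\phi'(\nu)-\nu^2\phi''(\nu)-2 .
\end{equation}

\emph{Step 3: Evaluation.}
For $Z=e^{\Lambda(0)}$, the Poisson Laplace functional gives
$\E\exp(-e^tZ)=e^{-\nu\psi(t)}$. The variable $\log Z$ is integrable, because
it lies between $-\min_v\|v\|^2/2$ and $Z$. Frullani's integral and Fubini's
theorem give
\[
\phi(\nu)=\int_\R\bigl(e^{-e^t}-e^{-\nu\psi(t)}\bigr)\,dt .
\]
By~\eqref{eq:sphi},
\[
6s+2=\int_\R(\nu\psi+\nu^2\psi^2)\,e^{-\nu\psi}\,dt .
\]
Substitute $u=\nu\psi(t)$ and use $\int_0^\infty(1+u)e^{-u}du=2$. This gives
$s=s_d(\nu)$.

\emph{Step 4: Monotonicity and limits.}
The function $t\mapsto1-\exp(-e^t)$ is the distribution function of a
log-concave density, so it is increasing and log-concave. The integrand of
$\psi$ is therefore log-concave in $(t,v)$. Marginals of log-concave
functions are log-concave~\cite{prekopa1973}. Hence $\psi$ is log-concave and
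$\Theta$ is nondecreasing.

As $t\to-\infty$, with $q=2^{-d/2}e^t$, we have $\psi=q-q^2/2+O(q^3)$ and
$\psi'=q-q^2+O(q^3)$. As $t\to\infty$, polar coordinates give
$\psi\asymp t^{d/2}$ and $\psi'\asymp t^{d/2-1}$. Thus $\Theta(y)\sim y/2$ at
zero and $\Theta(y)\asymp y^{2/d}$ at infinity. These estimates give the
continuity and both asymptotics of~\eqref{eq:s}. The decrease is strict
because $\Theta$ is continuous, nondecreasing and not constant.
\end{proof}

\subsection{Loop Gain and Small-Gain Condition}

Write $\cA,\cB,\cC$ for the matrices~\eqref{eq:ABC} at $z=0$. On symmetric
matrices, define
\begin{align*}
\Pi(Y)&=\cC^\top\bigl(2\cB^\top Y\cB+\tr(\cB^\top Y\cB)I\bigr)\cC,\\
\cL_s(Y)&=\cA^\top Y\cA+s\,\Pi(Y),\qquad s\geq0 .
\end{align*}
These maps are \emph{positive}: they preserve positive semidefiniteness.
Since $\widehat F$ does not depend on $\bar U$, we have
$\rho(\cL_0)=\rho(DF(0))^2\leq\beta^2$.

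\begin{definition}[Loop Gain]
The loop gain is
\[
g=\rho\bigl((\mathrm{Id}-\cL_0)^{-1}\Pi\bigr).
\]
The loop is \emph{nondegenerate} if $\cC\cB\neq0$.
\end{definition}

The matrix $\cC\cB$ is similar to the map
\[
U\mapsto DU^*(0)\,\partial_uf(0,0)\,[U]_0-DS(0)\,U .
\]
For the shift warm start with $N\geq2$, the two terms act on different blocks
of $U$ and the second is nonzero. That loop is always nondegenerate.

\begin{lemma}[Positive-Operator Tests]
\label{lem:pos}
(i) Let $\cL$ be a positive map, and let $\gamma\in(0,\rho(\cL))$ not be an
eigenvalue of $\cL$. Then the solution of $\cL(Y_0)=\gamma Y_0+I$ has a
positive eigenvalue.

(ii) If $sg<1$, then $\rho(\cL_s)<1$. If $sg>1$, then $\rho(\cL_s)>1$.

(iii) A nondegenerate loop has $g>0$.
\end{lemma}

\begin{proof}
For a positive map and $\gamma>0$, we have $\rho(\cL)<\gamma$ if and only if
$\gamma Y-\cL(Y)\succ0$ for some $Y\succeq0$. In one direction, use the
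Neumann series. In the other, $Y\succ0$ and $\cL(Y)\preceq\gamma'Y$ with
$\gamma'<\gamma$, and every symmetric matrix lies between two multiples of
$Y$.

(i) If $Y_0\preceq0$, this criterion with $Y=-Y_0$ would give
$\rho(\cL)<\gamma$.

(ii) For $\gamma\geq1$, let $\mathcal R_\gamma=(\gamma\,\mathrm{Id}-\cL_0)^{-1}$.
This map is positive and preserves definiteness. We claim that
$\rho(\cL_s)<\gamma$ if and only if $s\rho(\mathcal R_\gamma\Pi)<1$. For the
forward direction, apply $\mathcal R_\gamma$ to $\gamma Y-\cL_s(Y)\succ0$.
For the converse, $Y=\sum_{k\geq0}(s\mathcal R_\gamma\Pi)^k\mathcal R_\gamma(I)$
solves $\gamma Y-\cL_s(Y)=I$. The case $\gamma=1$ gives the first assertion.
If $sg>1$, then by continuity $s\rho(\mathcal R_\gamma\Pi)>1$ for some
$\gamma>1$, so $\rho(\cL_s)\geq\gamma$.

(iii) For $Y=\cC^\top\cC$ we have
$\mathcal R_1\Pi(Y)\succeq\Pi(Y)\succeq\|\cC\cB\|_F^2\,Y$. Hence
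$g\geq\|\cC\cB\|_F^2$.
\end{proof}

\subsection{Main Threshold Theorem}

\begin{theorem}[Sharp Threshold for Mean-Square Contraction]
\label{thm:main}
Let Assumptions~\ref{asm:dyn}--\ref{asm:contr} hold with $R<\infty$, and let
the loop be nondegenerate.

(i) Consider any sequence with $M\geq2$, $\lambda\to0$, $\Sigma_w\to0$ and
$\nu_{M,\lambda}\to\nu\in[0,\infty]$. The optimal rate of
Definition~\ref{def:ms} satisfies
\[
\Gamma\to
\begin{cases}
\rho(\cL_{s_d(\nu)}),&\nu>0,\\
\infty,&\nu=0 .
\end{cases}
\]

(ii) Let $\nu_c$ be the unique solution of $s_d(\nu_c)\,g=1$, and put
\begin{equation}
\label{eq:Mc}
M_c=\nu_c\sqrt{\det(H\Sigma/2\lambda)} .
\end{equation}
For every $\varepsilon\in(0,1)$ there is $\lambda_0>0$ such that, whenever
$\lambda\leq\lambda_0$ and $\tr\Sigma_w\leq\lambda_0$, the following hold.
\begin{itemize}
\item If $M\geq(1+\varepsilon)M_c$, then MPPI is mean-square contracting on
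$\cZ$.
\item If $2\leq M\leq(1-\varepsilon)M_c$, then
$\E[\|\Phi_k\|^2\one_{\{\tau\geq k\}}]$ grows exponentially from $z_0=0$, and
MPPI is not mean-square contracting in any metric.
\end{itemize}
\end{theorem}

\begin{proof}
``Eventually'' refers to the sequence in (i). By
Assumption~\ref{asm:contr}, the iterates of $\widehat F$ tend to zero
uniformly on $\cZ$. Also $\widehat F$ maps $\cZ$ into its interior relative
to $\R^n\times\cU$. For a large fixed $C_4$ and every small $r>0$, it
likewise maps
\[
\cZ_r=\{z\in\cZ:\dM(x,0)\leq r,\ \|\bar U\|\leq C_4r\}
\]
into the relative interior of $\cZ_r$.

\emph{Step 1: The limiting second-moment operator.}
Let $\nu>0$. Put $G_z=\cA_z+\cB_z(K_{\nu(z)}-I)\cC_z$ and
$\cT_z(Y)=\E[G_z^\top YG_z]$. By Proposition~\ref{prop:s}, $\cT_z$ is
continuous in $z$, and $\cT_0=\cL_{s_d(\nu)}$.

Suppose that the current state converges to $z$ along the sequence. By
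Lemmas~\ref{lem:jac} and~\ref{lem:poisson}, $G$ converges in law to $G_z$ and
is bounded in $L^4$, and $z^+\to\widehat F(z)$ in probability. Hence
\begin{equation}
\label{eq:conv}
\E\bigl[G^\top Y(z^+)G\bigr]\to\cT_z\bigl(Y(\widehat F(z))\bigr)
\end{equation}
for every bounded Borel field $Y$ that is continuous at $\widehat F(z)$. By a
subsequence argument, the convergence is uniform on compact sets of such $z$.

\emph{Step 2: Construction of a metric.}
Let $\gamma>\rho(\cT_0)$. On $\cZ$, define
\[
Y(z)=I+\sum_{k\geq1}\gamma^{-k}\,
\cT_z\cT_{\widehat F(z)}\cdots\cT_{\widehat F^{k-1}(z)}(I),
\]
and put $Y=I$ elsewhere. In a suitable operator norm $\|\cT_0\|<\gamma$, and
$\cT_{\widehat F^k(z)}\to\cT_0$ uniformly. So the series converges uniformly,
and $Y\succeq I$ is continuous on $\cZ$. By construction,
\[
\cT_z\bigl(Y(\widehat F(z))\bigr)=\gamma Y(z)-\gamma I .
\]
By~\eqref{eq:conv}, the inequality~\eqref{eq:ms} eventually holds on all of
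$\cZ$. Thus $\limsup\Gamma\leq\rho(\cT_0)$.

\emph{Step 3: Lower bound for $\nu>0$.}
Let $\gamma\in(0,\rho(\cT_0))$ not be an eigenvalue of $\cT_0$.
Lemma~\ref{lem:pos}(i) gives $Y_0$ and a vector $\xi$ with
$\cT_0(Y_0)=\gamma Y_0+I$ and $\xi^\top Y_0\xi>0$. Choose $r$ so small that
$\cT_z(Y_0)\succeq\gamma Y_0+I/2$ on $\cZ_r$. Apply~\eqref{eq:conv} to the
field $Y_0\one_{\cZ_r}$. Eventually,
\[
\E\bigl[G^\top Y_0G\,\one_{\{z^+\in\cZ_r\}}\bigr]\succeq\gamma Y_0
\qquad\text{for all }z\in\cZ_r .
\]
Start from $z_0=0$ and condition successively. For every $k$,
\[
\E\bigl[(\Phi_k\xi)^\top Y_0(\Phi_k\xi)\,
\one_{\{z_1,\dots,z_k\in\cZ_r\}}\bigr]\geq\gamma^k\,\xi^\top Y_0\xi .
\]
So the left side of~\eqref{eq:sens} is at least a positive multiple of
$\gamma^k$, and $\Gamma\geq\gamma$. This proves (i) for $\nu>0$.

\emph{Step 4: Near ties when $\nu=0$.}
Choose the scale $\zeta$ in~\eqref{eq:scale} so that $\iota:=M\zeta^d\to0$
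and $\iota^2\theta\to\infty$. This is possible because
$\theta=(\iota/(M\lambda^{d/2}))^{2/d}$ and $M\lambda^{d/2}\to0$. Then
$\zeta\to0$ and $\theta\to\infty$.

Fix a unit vector $b\in\R^d$ and $\delta\in(0,1/10)$. For $i\neq j$, consider
the event on which
\begin{gather*}
\|v_i-b\|\leq\delta,\qquad \|v_j+b\|\leq3\delta,\\
|\Qt(v_i)-\Qt(v_j)|\leq1/\theta,\\
\sum_{l\neq i,j}\jb{v_l}^{r_1}e^{-\theta(\Qt(v_l)-1)}\leq\delta .
\end{gather*}
Eventually, $i$ and $j$ are the only samples with $\Qt\leq1$ on this event.
The events for different ordered pairs are therefore disjoint.

The last condition is independent of the others, and its probability tends to
one. Indeed, a fixed ball contains one of the other samples with probability
$O(\iota)$. Outside a large enough ball, $\Qt-1\geq c\|v\|^2$, so the samples
there contribute $o(1)$ to the mean of the sum.

The first condition has probability at least $c_\delta\zeta^d$. Given such a
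$v_i$, consider a ray from the origin whose direction is within $\delta$ of
$-b$. Eventually, for radii in $[1-2\delta,1+2\delta]$, the function $\Qt$
has slope at most $2$ along the ray and takes every value within $1/\theta$
of $\Qt(v_i)$. The second and third conditions thus hold on a set of radii of
length at least $1/\theta$. Their conditional probability is at least
$c_\delta\zeta^d/\theta$. Summing over pairs, the union $\mathcal N(b)$ of
these events satisfies
\[
\Pr(\mathcal N(b))\geq c_\delta\,\iota^2/\theta .
\]

On $\mathcal N(b)$, the other samples satisfy
$\sum_lp_l\jb{v_l}^{r_1}\leq\delta$, and $|\log(p_i/p_j)|\leq1$. Hence
$\alpha:=4p_ip_j\in[1/2,1]$. By~\eqref{eq:cov} and~\eqref{eq:scale},
eventually
\[
K/\theta=\alpha\,bb^\top+O(\delta),\quad
\Xi/\theta=O(\zeta),\quad e=O(\zeta).
\]
Choose $r$ so that $\cB_z$ and $\cC_z$ are within $\delta$ of $\cB$ and $\cC$
on $\cZ_r$. Since $w\to0$ in probability, Lemma~\ref{lem:jac} gives the
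following. Eventually, from every $z\in\cZ_r$, with probability at least
$c_\delta\iota^2/\theta$,
\begin{equation}
\label{eq:tie}
z^+\in\cZ_r,\qquad G=\theta\bigl(\alpha\,\cB bb^\top\cC+O(\delta)\bigr).
\end{equation}
The constant in $O(\delta)$ does not depend on $\delta$.

\emph{Step 5: Consecutive near ties.}
Since $\cC\cB\neq0$, there are unit vectors $b_0,b_1$ for which
$b_0^\top\cC\cB b_1$ and $b_1^\top\cC\cB b_0$ are both nonzero. Choose
$c_2>0$ with
\[
|b_i^\top\cC\cB b_{1-i}|\geq2c_2\|\cB b_{1-i}\|,\qquad i=0,1,
\]
and let $\mathcal K_i=\{\xi:|b_i^\top\cC\xi|\geq c_2\|\xi\|\}$. Suppose that
$\xi\in\mathcal K_i$ and that~\eqref{eq:tie} holds with $b=b_i$. Then
\[
G\xi=\theta\alpha\,(b_i^\top\cC\xi)\bigl(\cB b_i+O(\delta)\bigr).
\]
For a small fixed $\delta$, this vector lies in $\mathcal K_{1-i}$ and has
norm at least $c\theta\|\xi\|$. Alternating $b_0$ and $b_1$ for $k$ steps
from $z_0=0$ gives
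\[
\E\bigl[\|\Phi_k\|^2\one_{\{\tau\geq k\}}\bigr]
\geq(c\iota^2/\theta)^k(c\theta)^{2k}.
\]
By~\eqref{eq:sens}, $\Gamma\geq c\,\iota^2\theta\to\infty$. This completes
(i).

\emph{Step 6: The threshold.}
The root $\nu_c$ exists and is unique, by Proposition~\ref{prop:s} and
Lemma~\ref{lem:pos}(iii). Suppose that (ii) failed along a sequence with
$\lambda\to0$ and $\Sigma_w\to0$. Pass to a subsequence on which
$\nu_{M,\lambda}\to\nu\in[0,\infty]$. If $\nu\geq(1+\varepsilon)\nu_c$, then
$s_d(\nu)g<1$. Lemma~\ref{lem:pos}(ii) and Step~2 then give $\Gamma<1$
eventually. If $\nu\leq(1-\varepsilon)\nu_c$, then $\nu=0$ or $s_d(\nu)g>1$.
Step~5, or Step~3 with some $\gamma>1$, then gives exponential growth
eventually. Either case contradicts the choice of the sequence.
\end{proof}

\subsection{Between the Two Scales}

The second moment in Step~5 is driven by rare events, and it grows even for a
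stable plant. For an unstable plant, typical steps also expand.

\begin{theorem}[Contraction in Law with Expanding Paths]
\label{thm:sep}
Let Assumptions~\ref{asm:dyn}--\ref{asm:contr} hold with $R<\infty$. Let
$A=\partial_xf(0,0)$, $1<\alpha<\rho(A)$ and $\varepsilon\in(0,1)$. Consider
a sequence with
\[
\lambda\to0,\quad\Sigma_w\to0,\quad\frac{M}{\log(1/\lambda)}\to\infty,\quad
M\lambda^{d/2}\to0 .
\]
Eventually~\eqref{eq:law} holds, and $\tilde\beta\to\beta$. Yet there is
$c_\alpha>0$ such that eventually, from $z_0=0$ and for all $k$,
\[
\Pr\bigl(\|\Phi_k\|\geq c_\alpha\alpha^k,\ \tau\geq k\bigr)
\geq(1-\varepsilon)^k .
\]
In particular,
$\E[\|\Phi_k\|\one_{\{\tau\geq k\}}]\geq c_\alpha((1-\varepsilon)\alpha)^k$.
\end{theorem}

\begin{proof}
The first claim follows from Theorem~\ref{thm:law}, since $\kappa\to0$ and
$\beta_w\to\beta$.

\emph{Step 1: The gain vanishes in probability.}
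Take $\zeta=M^{-1/d}$ in~\eqref{eq:scale}, so that $\theta\to\infty$. Fix
$\varepsilon'>0$. For large $L$, eventually some sample has $\Qt\leq L$ with
probability at least $1-\varepsilon'$. Next, count the pairs of samples with
$\Qt\leq L+1$ whose values differ by at most $\delta\in(0,1)$. Eventually,
the expected count is at most $C$ times the volume of the pairs $(v,v')$ in a
fixed ball with $|\|v\|^2-\|v'\|^2|\leq4\delta$. This is below $\varepsilon'$
for small $\delta$.

Outside these two exceptional events, the best sample $v_*$ lies in a fixed
ball, and every other sample satisfies
\[
\Qt(v_j)-\Qt(v_*)\geq\max(\delta,\ c\|v_j\|^2-L)\geq c'(1+\|v_j\|^2).
\]
Here $c'>0$ depends on $L$ and $\delta$. By~\eqref{eq:cov}
and~\eqref{eq:scale},
\[
\|K\|+\|\Xi\|\leq C_L\,\theta\sum_j\jb{v_j}^{r_1}
e^{-c'\theta(1+\|v_j\|^2)} .
\]
The right side has mean $O(\theta e^{-c'\theta})$. Thus $K$ and $\Xi$ tend to
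zero in probability, uniformly on $\cZ$. So does $e$, by
Lemma~\ref{lem:mom}.

\emph{Step 2: Open-loop growth.}
By Lemma~\ref{lem:jac}, $G-(\cA_z-\cB_z\cC_z)\to0$ in probability, uniformly
on $\cZ$. The matrix $\cA-\cB\cC=D\Psi(0,0)$ is block triangular with
diagonal block $A$. Apply Lemma~\ref{lem:pos}(i) to
$Y\mapsto D\Psi(0,0)^\top Y\,D\Psi(0,0)$, with some
$\gamma\in(\alpha^2,\rho(A)^2)$. We obtain $Y_0$, with a positive eigenvalue,
such that $G^\top Y_0G\succeq\gamma Y_0$ for all $G$ near $D\Psi(0,0)$.

Fix a small $r$. Eventually, from every $z\in\cZ_r$, this inequality and
$z^+\in\cZ_r$ hold together with probability at least $1-\varepsilon$. If
they hold for $k$ consecutive steps, then
$\Phi_k^\top Y_0\Phi_k\succeq\gamma^kY_0$. Evaluating this on an eigenvector
of $Y_0$ with positive eigenvalue proves the claim.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection{Comparison with the Certificate of Yoon and Kim}

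Table~\ref{tab:compare} compares the guarantees. The certificate
of~\cite{yoon2026nl} takes $M$ of order at least $Z_0^{-2}$, where $Z_0$ is a
lower bound on the mean unnormalized weight over the region. Since
$Z_0\leq\exp(-\max_x\min_UJ(x,U)/\lambda)$, that count is exponential in
$1/\lambda$.

\begin{table}[t]
\centering
\caption{Sample counts as $\lambda\to0$, at a fixed horizon.}
\label{tab:compare}
\begin{tabular}{@{}p{3.5cm}p{2.4cm}p{1.6cm}@{}}
\toprule
Property & Sample count & Source\\
\midrule
Finite-time mean bound with floors & $e^{C/\lambda}$ suffices
& \cite{yoon2026nl}\\[2pt]
Contraction in law with uniform constants
& $\Theta(\log(1/\lambda))$ in the worst case
& Thm.~\ref{thm:law}, Prop.~\ref{prop:log}\\[2pt]
The same under~\eqref{eq:PL} & $O(1)$ & Thm.~\ref{thm:law}\\[2pt]
Mean-square contraction along paths, at low noise
& $(1+o(1))M_c$, with $M_c\asymp\lambda^{-d/2}$ & Thm.~\ref{thm:main}\\
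\bottomrule
\end{tabular}
\end{table}

Proposition~\ref{prop:s} explains why there are two scales. The limiting gain
has mean $I$ at every effective sample size, so on average MPPI has the gain
of MPC. When the effective sample size is small, this average arises from
many steps with almost no gain and from rare near ties with very large gain.
The law of the state feels the average, whereas a sensitivity multiplies the
individual gains.

\subsection{Scope}

The horizon is fixed throughout. The term $M^{-1/d}$ decays slowly, and no
polynomial dependence on $d$ is claimed. Theorem~\ref{thm:main} is asymptotic
and gives no explicit $\lambda_0$. Below its threshold the state can still be
well regulated, as Corollary~\ref{cor:long} shows; it is the sensitivity that
grows. Theorem~\ref{thm:sep} bounds probabilities and moments, and it does
not assert a positive almost-sure Lyapunov exponent. Nonsmooth costs, active
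hard constraints and multiple global minimizers are outside the assumptions.

\section{A Worked Example}
\label{sec:example}

The following plant has an unstable equilibrium and satisfies the assumptions
with $R=\infty$. Take $N=1$, $S=0$, and
\begin{gather*}
f(x,u)=x/2+\tanh x+u,\\
V_f(x)=\sqrt{1+x^2}-1,\qquad \ell(x,u)=V_f(x)+u^2/4 .
\end{gather*}
The cost is strongly convex in $u$, so~\eqref{eq:PL} holds. The optimality
condition gives $U^*=-2V_f'(F)$, which is bounded, and
\[
F+2V_f'(F)=x/2+\tanh x,\qquad
F'=\frac{1/2+\operatorname{sech}^2x}{1+2V_f''(F)} .
\]
For $|x|\geq1$, the numerator is at most $0.92$. For $|x|\leq1$, we have
$|F|\leq1/2$ and hence $F'\leq0.62$. So Assumption~\ref{asm:contr} holds with
$\Mmet=1$ and $\beta=0.92$. By Corollary~\ref{cor:long}, one fixed sample
count gives exponential convergence to a stationary law, at all small
temperatures and all noise levels.

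At the origin, $A=3/2$, $H=3/2$, $DU^*=-1$ and $F'=1/2$. Therefore
$\rho(\cL_s)=1/4+3s$ and $g=4$. On any bounded $\Omega$ and at low noise, the
threshold for mean-square contraction is
\[
M_c=s_1^{-1}(1/4)\,\sqrt{3\Sigma/(4\lambda)} .
\]

\section{Conclusion}
\label{sec:conclusion}

For smooth problems with a unique regular optimizer, finite-sample MPPI
inherits the contraction of nonlinear MPC in two senses, at very different
costs. Contraction in law takes at most logarithmically many samples in the
inverse temperature. For a nondegenerate loop at low temperature and low
noise, mean-square contraction along paths sets in when the effective sample
size passes the root of $s_d(\nu)g=1$.

\emph{Two design rules.}
(R1)~If only the distribution of the closed loop matters, collapse of the
weights is not in itself a failure, and it suffices to make $\kappa$
in~\eqref{eq:kappa} small.
(R2)~If derivatives are taken through the closed loop with the random numbers
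held fixed, keep $M$ above~\eqref{eq:Mc}. For fixed $d$ and large $g$, this
asks for an effective sample size of about $g/4$.

\end{document}
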